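\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newcommand{\R}{\mathbb{R}}
\newcommand{\mE}{\mathbb{E}}
\newcommand{\mP}{\mathbb{P}}
\newcommand{\md}{\,{\rm d}}
\newcommand{\one}{\mathbf{1}}
\theoremstyle{definition}
\newtheorem{Lem}{Lemma}[section]
\newtheorem{Satz}[Lem]{Proposition}
\newtheorem{Bem}[Lem]{Remark}
\newtheorem{Bsp}[Lem]{Example}

\title{Restricted and Unrestricted Consumption under a Deterministic Wealth and a L\'evy-Driven Ornstein--Uhlenbeck Discount Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\noindent
A household with constant income rate $\mu>0$ maximises its expected discounted consumption. It cannot borrow, and it consumes at a rate of at most $\xi\in(\mu,\infty]$. The discount rate is an Ornstein--Uhlenbeck process of speed $a$, driven by a non-deterministic L\'evy process $Z$ with $\mE[e^{-Z_1/a}]<1$. For $\xi=\infty$, a constant barrier $r^*$ for the discount rate is optimal. For finite $\xi$, we prove that the optimal strategy is unique and switches along a continuous, strictly decreasing function $\beta_\xi$ of the wealth. If $Z$ has a Gaussian coefficient $\sigma>0$, the value function for finite $\xi$ solves the Hamilton--Jacobi--Bellman equation classically. If $Z$ also has a finite mean, then $\beta_\xi(x)=r^*-k\sigma\sqrt{x/\xi}+o(\xi^{-1/2})$ as $\xi\to\infty$, with a universal constant $k\approx0.6388$, and we find the leading term, of order $1/\xi$, of the loss caused by the bound.

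\medskip\noindent
{\it 2020 Mathematics Subject Classification:} Primary 93E20; Secondary 49L20, 60G51.
\end{abstract}

\section{Introduction}
A household that discounts at a positive constant rate, and values consumption linearly, has no reason to save. This changes when the rate fluctuates and can become negative, since money kept today may then be spent at a better moment. How much should be kept depends on how quickly it can be spent when that moment comes.

Eisenberg \cite{E1} settled the case of unrestricted spending, for a linear wealth process and a Gaussian Ornstein--Uhlenbeck rate: one saves while the rate is below a constant barrier and consumes everything otherwise. With a bound on the consumption rate that exceeds the income, the problem is genuinely two-dimensional. It was treated in \cite{E2} by viscosity methods, and the optimal strategy was left open. Later, Eisenberg, Kremsner and Steinicke \cite{EKS} found the optimal bounded strategy on a finite horizon, in a model where the surplus may become negative and so does not affect the decision. Bandini et al.\ \cite{BDFG} solved an unrestricted dividend problem with a Brownian surplus and a non-negative rate of Cox--Ingersoll--Ross type. Closest in method is the work of Bender and Dokuchaev \cite{BD} on swing options, where a fixed volume without inflow is spent at a bounded rate before a deadline. They prove differentiability in the volume for very general price processes.

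What becomes of the barrier of \cite{E1} if spending takes time, or if the discount rate jumps? We answer both questions, under one exponential moment condition which in the Gaussian case is exactly the assumption of \cite{E1}. Proposition \ref{main} extends the theorem of \cite{E1} to non-deterministic L\'evy drivers, with jumps of both signs, and to every bound $\xi\in(\mu,\infty]$ on the consumption rate. For finite $\xi$ the barrier becomes a continuous, strictly decreasing curve $\beta_\xi$, and the optimal strategy is unique. In the model of \cite{E2} this identifies the optimal strategy and shows that the value function is a classical solution.

We do not obtain $\beta_\xi$ in closed form. It is characterised through the unique solution of an integral form of the Hamilton--Jacobi--Bellman (HJB) equation. However, if the driver has a Gaussian coefficient $\sigma>0$ and a finite mean, Proposition \ref{asym} gives
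\[
\beta_\xi(x)=r^*-k\sigma\sqrt{x/\xi}+o(\xi^{-1/2}),\qquad \xi\to\infty,
\]
together with the exact first-order loss in value. The correction depends neither on the income, nor on the mean reversion, nor on the jumps. The same number $k\approx0.6388$ is known from the exercise boundary of American options near maturity, see Lamberton and Villeneuve \cite{LV}.

Section 2 sets up the model and studies the marginal value of wealth. The optimal strategy is derived in Section 3. Section 4 treats large bounds and closes with an example.

\section{The Model}
Let $Z$ be a non-deterministic L\'evy process with characteristic triplet $(\gamma,\sigma^2,\nu)$, $\sigma\ge0$, equipped with its completed natural filtration. For $a>0$ and $r\in\R$ put
\[
r_t=re^{-at}+\int_0^te^{-a(t-s)}\md Z_s,\qquad U_t=\int_0^tr_s\md s,\qquad D_t=e^{-U_t},\qquad D_\infty=0 .
\]
Expressions containing the factor $D_\infty$ are zero. We write $D^r_t$ or $\mE_r$ if the starting point matters. Note that
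\begin{equation}\label{flow}
D^r_t=e^{-rB(t)}D^0_t,\qquad B(t)=(1-e^{-at})/a .
\end{equation}
Let $\Psi(v)=\log\mE[e^{-vZ_1}]$.

\medskip\noindent
\textbf{Assumption:} Throughout the paper, $b:=-\Psi(1/a)>0$.

\medskip\noindent
The model of \cite{E1,E2} is $Z_t=a\tilde bt+\sigma W_t$ with a Brownian motion $W$. There $b=\tilde b-\sigma^2/(2a^2)$.

Fix $\mu>0$ and $\xi\in(\mu,\infty]$. A strategy is an adapted, right-continuous, non-decreasing process $C$ with $C_{0-}=0$. It is admissible for the capital $x\ge0$ if
\[
X_t=x+\mu t-C_t\ge0\quad\mbox{for all }t\ge0 .
\]
For $\xi<\infty$ we also require $C_t=\int_0^tc_s\md s$ with a progressively measurable rate $c_s\in[0,\xi]$, and we put $\lambda=\xi-\mu$. (For $\xi\le\mu$ the constant rate $\xi$ would be trivially optimal.) The return function and the value function are
\[
J(r,C)=\mE_r\Big[\int_{[0,\infty)}D_t\md C_t\Big],\qquad V_\xi(r,x)=\sup_{C\ {\rm admissible}}J(r,C).
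\]
The function $V_\xi$ is concave in $x$ and, by \eqref{flow}, convex in $r$.

The following operators act on the variable $r$:
\begin{align*}
Af(r)&=(\gamma-ar)f'(r)-rf(r)+\int\big\{f(r+z)-f(r)-zf'(r)\one_{[|z|\le1]}\big\}\,\nu({\rm d}z),\\
Lf&=\frac{\sigma^2}2f''+Af,\qquad P_tf(r)=\mE_r[D_tf(r_t)],\qquad Rf=\int_0^\infty P_tf\md t .
\end{align*}
The HJB equations are
\begin{align}
\max\{LV+\mu\,\partial_xV,\ 1-\partial_xV\}&=0&&\mbox{for }\xi=\infty,\label{hjbinf}\\
LV+H(\partial_xV)&=0&&\mbox{for }\xi<\infty,\label{hjb}
\end{align}
where $H(p)=\mu p+\xi(1-p)^+$. The function $H$ is strictly decreasing for $p\le1$ and strictly increasing for $p\ge1$. One expects that the household should save as long as $\partial_xV>1$, so we investigate this marginal value first.

Let $\rho(r)=1+e^{-r/a}$, and let $\mathcal C$ be the set of continuous $f$ with $f/\rho$ bounded. The letter $K$ denotes constants that may change from line to line.

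\begin{Lem}\label{mom}
For all $r$ and $t$ one has $\mE_r\big[\sup_{s\ge t}D_s\rho(r_s)\big]\le K\rho(r)e^{-bt}$.
\end{Lem}
\begin{proof}
The process $M_t=e^{bt-Z_t/a}$ is a martingale with mean one. From $aU_t=r-r_t+Z_t$ we get $D_te^{-r_t/a}=e^{-r/a-bt}M_t$. Choose $z_0$ with $\mP[\sup_{t\le1}Z_t\le z_0]\ge1/2$. The strong Markov property gives $\mP[\inf_{t\le1}Z_t<-y-z_0]\le2\,\mP[Z_1<-y]$, so $\sup_{t\le1}M_t$ is integrable. Summing over intervals of length one yields the bound for $D_se^{-r_s/a}$.

Next, $U_t=rB(t)+\int_0^te^{-a(t-s)}Z_s\md s$. By Jensen's inequality,
\[
D_t\le e^{(b-r)B(t)-bt}\Big(e^{-at}+\int_0^tae^{-a(t-s)}M_s\md s\Big),
\]
and the bracket has mean one. Thus $\mE_r[D_t]\le K\rho(r)e^{-bt}$. Finally, $-r\le ae^{-r/a}$ implies $\sup_{s\ge t}D_s\le D_t+a\int_t^\infty D_se^{-r_s/a}\md s$.
\end{proof}

It follows that $(1+t)D_t\rho(r_t)\to0$ a.s., and that
\[
\Gamma:=\sup_{t\ge0}\,(1+t)D_t\rho(r_t)\qquad\mbox{satisfies}\qquad\mE_r[\Gamma]\le K\rho(r).
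\]
These bounds justify dominated convergence below. The operator $R$ maps $\mathcal C$ into itself, and for $f\in\mathcal C$ and every stopping time $\theta$,
\begin{equation}\label{dynkin}
Rf(r)=\mE_r\Big[\int_0^\theta D_tf(r_t)\md t+D_\theta\,Rf(r_\theta)\Big].
\end{equation}

\begin{Lem}\label{reg}
Let $\sigma>0$ and $K_0>0$. Consider convex functions $f$ with $0\le f\le K_0\rho$ and $P_tf\le f$ for all $t$.
\begin{itemize}
\item[(a)] Each such $f$ is continuously differentiable, and $Af$ is continuous.
\item[(b)] If such functions $f_n$ converge pointwise to $f$, then $Af_n\to Af$ locally uniformly.
\item[(c)] If moreover $f=Rg$ with $g\in\mathcal C$, then $f\in C^2$ and $Lf=-g$.
\end{itemize}
\end{Lem}
\begin{proof}
For $f_0\in C_c^\infty$ and $t>0$, the function $P_tf_0$ is smooth, and it is $O(e^{-rB(t)})$ together with its derivatives, by \eqref{flow}. It\^o's formula gives the backward equation $\partial_tP_tf_0=LP_tf_0$. For a test function $\phi$, the formal adjoint satisfies $\int\rho\,|L^*\phi|\md r<\infty$, because $\int_{z<-1}e^{-z/a}\nu({\rm d}z)<\infty$. Hence the identity
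\[
\int(P_hf_0-f_0)\,\phi\md r=\int_0^h\!\!\int P_tf_0\,L^*\phi\md r\md t
\]
extends by approximation to all $f_0\in\mathcal C$. In particular $(P_hf-f)/h\to Lf$ in the sense of distributions, so $Lf\le0$.

By convexity, $f'$ is locally bounded, and the jumps with $|z|\le1$ contribute a non-negative distribution to $Af$. The other terms of $Af$ are locally bounded. Therefore $0\le f''\le K$ on each compact set, with $K$ depending on $f$ only through $K_0$. Now (a) and (b) follow by dominated convergence. In (c) we have $(P_hf-f)/h\to-g$, so $\sigma^2f''/2=-g-Af$ is continuous.
\end{proof}

\subsection{The function $u_\infty$}
The value of one unit that can be spent at any moment is
\[
u_\infty(r)=\sup_\theta\mE_r[D_\theta],
\]
the supremum being over stopping times. This function is convex and non-increasing, with $1\le u_\infty\le K\rho$. The process $D_tu_\infty(r_t)$ is the Snell envelope of $D$, so $P_tu_\infty\le u_\infty$. For a non-negative reward that is continuous on $[0,\infty]$ and has an integrable supremum, it is optimal to stop when the envelope first meets the reward \cite[Appendix D]{KS}. Since $D_\infty=0$, the set $\{u_\infty=1\}$ is therefore not empty. It contains no $r<0$, because $D$ increases while the rate is negative. Thus there is $r^*\in[0,\infty)$ with
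\[
\{u_\infty=1\}=[r^*,\infty),\qquad u_\infty(r)=\mE_r[D_\tau],\qquad\tau:=\inf\{t\ge0:r_t\ge r^*\}.
\]
Without upward jumps these objects are explicit. The martingale used here is of the type introduced by Hadjiev \cite{H}.

\begin{Lem}\label{expl}
Let $\sigma>0$ and $\nu((0,\infty))=0$. Define
\[
e_s(r)=\exp\Big\{\Big(s-\frac1a\Big)r-\int_{1/a}^s\frac{\Psi(1/a-v)}{av}\md v\Big\},\qquad\psi(r)=\int_0^\infty e_s(r)\,\frac{{\rm d}s}s .
\]
Then $r^*$ is the unique zero of $\psi'$, and $u_\infty(r)=\psi(r)/\psi(r^*)$ for $r\le r^*$.
\end{Lem}
\begin{proof}
The function $\Psi(1/a-v)$ tends to $-b$ as $v\downarrow0$ and grows quadratically as $v\to\infty$. So $e_s=O(s^{b/(2a)})$ at zero, and $e_s$ decays faster than exponentially at infinity. We have $Le_s=(\Psi(1/a-s)-asr)e_s=-as\,\partial_se_s$, whence $L\psi=0$.

Let $r\le y$, and let $\theta$ be the first passage time of the level $y$. Since $\psi\le K\rho$ on $(-\infty,y]$, It\^o's formula gives $\mE_r[D_\theta]=\psi(r)/\psi(y)$. For every $r<r^*$ this is maximal at $y=r^*$. Hence $r^*$ minimises the strictly convex function $\psi$.
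\end{proof}

\subsection{The function $u_\xi$}
Now let $\xi<\infty$ and write $V=V_\xi$. The admissible rates form a convex, weak$^*$ compact subset of $L^\infty({\rm d}t\otimes\mP)$. By Lemma \ref{mom}, $J$ is weak$^*$ continuous on this set, so an optimal strategy exists. For $0\le x<y$ put
\[
\Delta_\xi(r)=\frac{V_\xi(r,y)-V_\xi(r,x)}{y-x}.
\]
The lower bound in (b) below uses spare capacity in the manner of \cite[Lemma 4.4]{BD}.

\begin{Lem}\label{comp}
\begin{itemize}
\item[(a)] $\Delta_\xi$ is non-decreasing in $\xi$, and $e^{-h/a}\Delta_\xi(r)\le\Delta_\xi(r+h)\le\Delta_\xi(r)$ for $h\ge0$.
\item[(b)] For every stopping time $\theta$,
\[
\mE_r\Big[\inf\big\{D_t:\ \theta\le t\le\theta+(y+\mu\theta)/\lambda\big\}\Big]\le\Delta_\xi(r)\le u_\infty(r).
\]
\end{itemize}
\end{Lem}
\begin{proof}
(a) Consider two problems with weights $D\le D'$, bounds $\xi\le\xi'$ and values $v$, $v'$. Let $c$ be admissible for $(y,\xi)$ and $c'$ for $(x,\xi')$. Let $\zeta$ be the time at which $\int_0^t(c_s-c'_s)^+\md s$ reaches $y-x$, and put $\varepsilon_t=(c_t-c'_t)^+\one_{[t<\zeta]}$.

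The rate $c'+\varepsilon$ is admissible for $(y,\xi')$. The rate $c-\varepsilon$ is admissible for $(x,\xi)$: before $\zeta$ it is at most $c'$, and from $\zeta$ on its wealth equals that of $c$ started at $y$. The exchange raises the sum of the two returns by $\mE\int(D'_t-D_t)\varepsilon_t\md t\ge0$. Hence $v(y)-v(x)\le v'(y)-v'(x)$. It remains to note that $e^{-h/a}D^r\le D^{r+h}\le D^r$.

(b) Let $c$ be admissible for $x$, and let $T=\theta+(y+\mu\theta)/\lambda$. On $\{\theta<\infty\}$,
\[
\int_\theta^T(\xi-c_t)\md t\ge\xi(T-\theta)-x-\mu T=y-x .
\]
Raising the rate to $\xi$ from time $\theta$ on, we can therefore spend the extra capital $y-x$ by time $T$. This gives the lower bound. If $C$ is admissible for $y$, then $(C-(y-x))^+$ is admissible for $x$. The returns differ by $\int_0^{y-x}\mE_r[D_{\theta_z}]\md z$, where $\theta_z=\inf\{t:C_t>z\}$. This gives the upper bound.
\end{proof}

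In particular $V$ is continuous, and the dynamic programming principle holds at deterministic times:
\begin{equation}\label{dpp}
V(r,x)=\sup_c\mE_r\Big[\int_0^hD_tc_t\md t+D_hV(r_h,X_h)\Big].
\end{equation}
As usual, ``$\le$'' follows by conditioning at time $h$. For ``$\ge$'' one continues with strategies that are optimal at the points of a fine countable grid, rounding $r_h$ up and $X_h$ down.

Equation \eqref{mild} below is the integral form of \eqref{hjb}. It is the analogue, with income, of the backward equation of \cite{BD}.

\begin{Lem}\label{diff}
The derivative $u_\xi=\partial_xV_\xi$ exists and is continuous on $\R\times[0,\infty)$. It is non-increasing in both variables, with $0<u_\xi\le u_\infty$ and $u_\xi(r,0)\ge1$. For every $x\ge0$,
\begin{equation}\label{mild}
V(\cdot,x)=R\big[H(\partial_xV(\cdot,x))\big].
\end{equation}
\end{Lem}
\begin{proof}
Fix $x>0$, and let $u_+\le u_-$ be the right and left derivatives at $x$, as functions of $r$. By Lemma \ref{comp} they are positive, continuous and at most $u_\infty$. Let $p(r)$ be the point of $[u_+(r),u_-(r)]$ closest to $1$. Then $p$ is continuous, and $p(r)$ is the unique minimiser of $H$ on that interval.

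For $h<\min(1,x/\lambda)$ put $f_h=\{V(\cdot,x)-P_hV(\cdot,x)\}/h$. Concavity gives $V(r_h,X_h)\le V(r_h,x)+p(r_h)(X_h-x)$. So \eqref{dpp} implies
\[
f_h(r)\le\mE_r\Big[\mu D_hp(r_h)+\frac\xi h\int_0^h\big(D_t-D_hp(r_h)\big)^+\md t\Big]\longrightarrow H(p(r))\qquad(h\downarrow0).
\]
The constant rates $c\in\{0,\xi\}$ give
\[
f_h(r)\ge\mE_r\Big[\frac ch\int_0^hD_t\md t+D_h\,\frac{V(r_h,x+(\mu-c)h)-V(r_h,x)}h\Big].
\]
By Lemma \ref{comp}(a), replacing $r_h$ by $r$ changes the last quotient by a factor tending to one. If $u_+\equiv u_-$, the right side thus tends to $c+(\mu-c)p(r)$, and so $f_h\to H(p)$.

In any case $|f_h|\le K\rho$ and $Rf_h=h^{-1}\int_0^hP_tV(\cdot,x)\md t\to V(\cdot,x)$. By Fatou's lemma and dominated convergence,
\[
V(\cdot,x)\le R[H(p)],\qquad\mbox{with equality if }u_+\equiv u_- .
\]
If $u_+\not\equiv u_-$, the two functions differ at a rational $r$. This happens for at most countably many $x$. Approaching $x$ from either side through the other points, we obtain $V(\cdot,x)=R[H(u_\pm)]$. Thus $R$ annihilates the continuous non-negative functions $H(u_\pm)-H(p)$. As the paths are right-continuous, these functions vanish. Therefore $u_+=u_-=p$.

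So $u_\xi$ exists, and it is continuous in $x$ by concavity. Lemma \ref{comp}(a) gives joint continuity and monotonicity in $r$. Equation \eqref{mild} extends to $x=0$ by continuity. Lemma \ref{comp}(b) with $\theta=0$, $x=0$ and $y\downarrow0$ gives $u_\xi(r,0)\ge1$.
\end{proof}

\section{The Optimal Strategy}
In the next three lemmas $\xi$ is finite, $V=V_\xi$ and $u=u_\xi$. The loss from consuming at rate $c$ when the marginal value is $p$ is
\[
\ell(c,p)=(\xi-c)(1-p)^++c\,(p-1)^+\ge0 .
\]
Call a continuous function $v$ on $\R\times[0,\infty)$ \emph{regular} if $\partial_xv$ exists and is continuous, $|\partial_xv|\le K\rho$, and $\partial_xv(\cdot,0)\ge1$. By Lemma \ref{diff}, $V$ is a regular solution of \eqref{mild}.

\begin{Lem}\label{ver}
Let $v$ be a regular solution of \eqref{mild}. For every admissible rate $c$ and every stopping time $\theta\le\infty$,
\[
v(r,x)=\mE_r\Big[D_\theta v(r_\theta,X_\theta)+\int_0^\theta D_t\big\{c_t+\ell\big(c_t,\partial_xv(r_t,X_t)\big)\big\}\md t\Big].
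\]
\end{Lem}
\begin{proof}
By \eqref{mild} we have $|v|\le K\rho$, so it suffices to treat bounded $\theta$. Put $t_j=(jh)\wedge\theta$. Split the increment of $D_tv(r_t,X_t)$ over $[t_j,t_{j+1}]$ into the change with the wealth frozen at $X_{t_j}$ and the change due to the wealth. By \eqref{dynkin} and \eqref{mild}, the increment has mean
\[
\mE_r\int_{t_j}^{t_{j+1}}\Big\{-D_tH\big(\partial_xv(r_t,X_{t_j})\big)+D_{t_{j+1}}\,\partial_xv(r_{t_{j+1}},X_t)\,(\mu-c_t)\Big\}\md t .
\]
Sum over $j$, let $h\downarrow0$, and use $H(p)-(\mu-c)p=c+\ell(c,p)$.
\end{proof}

Taking $v=V$ and $\theta=\infty$, we see that
\begin{equation}\label{crit}
c\mbox{ is optimal}\quad\Longleftrightarrow\quad\ell\big(c_t,u(r_t,X_t)\big)=0\quad{\rm d}t\otimes\mP\mbox{-a.e.}
\end{equation}
To turn this into a strategy, we have to understand the set $\{u=1\}$. Define
\[
\beta_\xi(x)=\inf\{r:u_\xi(r,x)\le1\}.
\]

\begin{Lem}\label{curve}
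The function $\beta_\xi$ is finite, continuous and non-increasing, with $\beta_\xi\le r^*$ and $\beta_\xi(\infty)=-\infty$. For $x>0$ and $r>\beta_\xi(x)$ one has $u(r,x)<1$.
\end{Lem}
\begin{proof}
We have $u(r^*,x)\le1$. Lemma \ref{comp}(b) with $\theta=1$, together with \eqref{flow}, shows that $u(r,x)\to\infty$ as $r\to-\infty$. So $-\infty<\beta_\xi\le r^*$. Monotonicity is inherited from $u$. Since $V\le\xi R1$, we have $u(r,x)\to0$ as $x\to\infty$, which gives $\beta_\xi(\infty)=-\infty$.

Suppose that $x_0>0$ and $u(\cdot,x_0)=1$ on an open interval $I$. Start two rates at points $r'<r''$ of $I$, with the same driver. Let $\theta>0$ be the minimum of $1$ and the first time at which one of them leaves $I$. For $r\in\{r',r''\}$,
\[
V(r,x)-\mE_r[D_\theta V(r_\theta,x)]=\mE_r\int_0^\theta D_tH(u(r_t,x))\md t .
\]
The right side is minimal at $x=x_0$, because $H$ is minimal at $1$. Differentiating the left side gives $\mE_r[D_\theta u(r_\theta,x_0)]=1$ for both starting points. But $D_\theta u(r_\theta,x_0)$ is pathwise strictly larger for $r'$ than for $r''$, a contradiction. This proves the last claim.

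The sets $\{u>1\}$ and $\{u<1\}$ are open. So $\beta_\xi$ is lower semicontinuous on $[0,\infty)$ and upper semicontinuous on $(0,\infty)$. Upper semicontinuity at $0$ follows from monotonicity.
\end{proof}

\begin{Lem}\label{strict}
The function $V$ is strictly concave in $x$, the curve $\beta_\xi$ is strictly decreasing, and the optimal strategy is unique.
\end{Lem}
\begin{proof}
Let $x\le x'$, and suppose that $V(r,\cdot)$ is affine on $[x,x']$. Let $c$ and $c'$ be optimal for $x$ and $x'$, with wealth processes $X$ and $X'$. Their average is optimal for $(x+x')/2$. Applying Lemma \ref{ver} and \eqref{crit} to the three strategies, we get
\[
\mE_r\Big[D_t\Big\{2V\Big(r_t,\frac{X_t+X'_t}2\Big)-V(r_t,X_t)-V(r_t,X'_t)\Big\}\Big]=0 .
\]
By concavity, for each $t$,
\begin{equation}\label{aff}
V(r_t,\cdot)\mbox{ is a.s.\ affine between }X_t\mbox{ and }X'_t .
\end{equation}
We show that $x<x'$ is impossible.

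$\bullet$ Assume first that $\{r_t\}$ a.s.\ spends zero time at any given level. By \eqref{aff}, $u(r_t,X_t)=u(r_t,X'_t)$ a.e. Where this common value is not $1$, \eqref{crit} gives $c_t=c'_t$. Where it is $1$ and $X_t\ne X'_t$, Lemma \ref{curve} gives $r_t=\beta_\xi(y)$ for some rational $y>0$, and such times form a null set. On $\{X_t=X'_t\}$ the derivatives of $X$ and $X'$ agree a.e. So $c=c'$ a.e., and $V(r,x)=V(r,x')$. As $u>0$, this forces $x=x'$.

$\bullet$ The assumption holds if $\sigma>0$ or $\nu(\R)=\infty$. Indeed, for $t>0$ the law of $r_t$ is then infinitely divisible with a Gaussian part or an infinite L\'evy measure, and such laws have no atoms \cite[Theorem 27.4]{S}. Otherwise $Z$ is a compound Poisson process plus a drift $\gamma_0t$. Between jumps the rate is then strictly monotone, unless it sits at $\gamma_0/a$. Started elsewhere, its position just before the next jump has no atoms and is independent of the jump size. So it a.s.\ never lands on $\gamma_0/a$, and the assumption holds for $r\ne\gamma_0/a$.

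$\bullet$ In the remaining case $r=\gamma_0/a$, take $0<t<(x'-x)/\xi$, so that $X_t<X'_t$. With positive probability there is exactly one jump before $t$. Then $r_t\ne\gamma_0/a$, and $V(r_t,\cdot)$ is strictly concave by what we have just proved. This contradicts \eqref{aff}.

So $V$ is strictly concave in $x$. Since $u(\beta_\xi(x),x)=1$, the curve is strictly decreasing. Finally, \eqref{aff} with $x=x'$ shows that two optimal strategies have the same wealth process.
\end{proof}

\begin{Satz}\label{main}
Let $Z$ be a non-deterministic L\'evy process with $\mE[e^{-Z_1/a}]<1$.
\begin{itemize}
\item[(i)] For $\xi=\infty$ it is optimal to consume the whole wealth whenever $r_t\ge r^*$, and nothing otherwise. The value function is
\[
V_\infty(r,x)=x\,u_\infty(r)+\mu Ru_\infty(r).
\]
\item[(ii)] For $\mu<\xi<\infty$ the curve $\beta_\xi$ is continuous and decreases strictly to $-\infty$. There is exactly one admissible strategy satisfying, ${\rm d}t\otimes\mP$-a.e.,
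\[
c_t=\begin{cases}0&\mbox{if }r_t<\beta_\xi(X_t),\\
\xi&\mbox{if }r_t>\beta_\xi(X_t)\mbox{ and }X_t>0,\\
\mu&\mbox{if }r_t>\beta_\xi(X_t)\mbox{ and }X_t=0,\end{cases}
\]
and it is the unique optimal strategy. The value function is continuously differentiable in $(r,x)$, is the only regular solution of \eqref{mild}, and satisfies
\begin{equation}\label{rep}
V_\xi(r,x)=\int_0^xu_\xi(r,y)\md y+\mu R[u_\xi(\cdot,0)](r).
\end{equation}
\item[(iii)] As $\xi\uparrow\infty$, one has $u_\xi\uparrow u_\infty$, $V_\xi\uparrow V_\infty$ and $\beta_\xi\uparrow r^*$, all locally uniformly.
\item[(iv)] Let $\sigma>0$. For finite $\xi$, the derivative $\partial_{rr}V_\xi$ exists and is continuous, \eqref{hjb} holds at every point, and the optimal rate equals $\mu$ a.e.\ on $\{r_t=\beta_\xi(X_t)\}$. The function $V_\infty$ is continuously differentiable. For $r\ne r^*$ it is twice continuously differentiable in $r$ and solves \eqref{hjbinf}.
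\end{itemize}
\end{Satz}
\begin{proof}
(i) We slice the strategy into stopping times, a standard device in singular control, see for instance \cite{BK}. For admissible $C$ and $y\ge0$ one has $\theta_y:=\inf\{t:C_t>y\}\ge s_y:=(y-x)^+/\mu$. Hence
\[
J(r,C)=\int_0^\infty\mE_r[D_{\theta_y}]\md y\le\int_0^\infty P_{s_y}u_\infty(r)\md y=x\,u_\infty(r)+\mu Ru_\infty(r).
\]
The stated strategy is $C_t=\sup\{x+\mu s:\ s\le t,\ r_s\ge r^*\}$, with $\sup\emptyset=0$. For it, $\theta_y=\inf\{t\ge s_y:r_t\ge r^*\}$ for almost every $y$, so equality holds.

(ii) Every admissible strategy has $c_t=\mu$ a.e.\ on $\{X_t=0\}$. Also $u_\xi(r,0)=1$ for $r\ge\beta_\xi(0)$. By Lemma \ref{curve}, the stated rule is therefore equivalent to the condition in \eqref{crit}. An optimal strategy exists, and it is unique by Lemma \ref{strict}. Formula \eqref{rep} follows from \eqref{mild} at $x=0$.

Differentiability in $r$ follows by Danskin's envelope argument. Let $r^n\to r$, with optimal strategies $C^n$ and $C$. Every weak$^*$ limit point of the rates $c^n$ is optimal at $r$, so $c^n\to c$ in the weak$^*$ sense. The difference quotient of $V_\xi(\cdot,x)$ between $r$ and $r^n$ lies between those of $J(\cdot,C)$ and $J(\cdot,C^n)$. By \eqref{flow}, both tend to $-\mE_r\int B(t)D_tc_t\md t$. So $\partial_rV_\xi$ exists. It is jointly continuous, because $V_\xi$ is continuous and convex in $r$.

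Let $v$ be a regular solution of \eqref{mild}. Lemma \ref{ver} gives $v\ge V_\xi$. Conversely, on $[jh,(j+1)h)$ use the rate $\xi$ if $\partial_xv(r_{jh},X_{jh})<1$ and $X_{jh}\ge\lambda h$, and the rate $0$ otherwise. This is admissible. The function $\partial_xv$ is uniformly continuous on compact sets and at least $1$ at $x=0$. Hence $\ell(c_t,\partial_xv(r_t,X_t))\to0$ as $h\downarrow0$, at every continuity point of the path of the rate. Lemma \ref{ver} and dominated convergence give $v\le V_\xi$.

(iii) By Lemma \ref{comp}, $u_\xi$ is non-decreasing in $\xi$, and
\begin{equation}\label{low}
\mE_r\Big[\inf\big\{D_t:\ \tau\le t\le\tau+(x+\mu\tau)/\lambda\big\}\Big]\le u_\xi(r,x)\le u_\infty(r).
\end{equation}
So $u_\xi\uparrow u_\infty$. This gives $V_\xi\uparrow V_\infty$ by \eqref{rep}, and $\beta_\xi\uparrow r^*$ because $u_\infty>1$ below $r^*$. Local uniformity is Dini's theorem.

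(iv) Lemma \ref{reg}(c) and \eqref{mild} give \eqref{hjb}. This equation and Lemma \ref{reg}(b) show that $\partial_{rr}V_\xi$ is jointly continuous.

Let $S$ be the set of times at which $r_t=\beta_\xi(X_t)$ and $X$ has a non-zero derivative. On $S\cap\{r_t=y\}$ the wealth takes the single value $\beta_\xi^{-1}(y)$, so this set is countable. The local time $\Lambda^y$ of $\{r_t\}$ is continuous and grows only on $\{r_t=y\}$. The occupation formula \cite[Section IV.7]{P} yields
\[
\sigma^2\int\one_S(t)\md t=\iint\one_S(t)\md\Lambda^y_t\md y=0 .
\]
Thus $c_t=\mu$ a.e.\ on the curve.

By Lemma \ref{reg}, $u_\infty\in C^1$ and $Ru_\infty\in C^2$. For $r<\beta_\xi(1)$, equation \eqref{hjb} gives
\[
L\big[V_\xi(\cdot,1)-V_\xi(\cdot,0)\big]=\mu\big(u_\xi(\cdot,0)-u_\xi(\cdot,1)\big).
\]
Letting $\xi\to\infty$, we find $Lu_\infty=0$ on $(-\infty,r^*)$ in the sense of distributions. As $Au_\infty$ is continuous, $u_\infty$ is $C^2$ there. Finally, $LV_\infty+\mu\,\partial_xV_\infty=xLu_\infty\le0$ for $r\ne r^*$, and \eqref{hjbinf} follows.
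\end{proof}

\section{Large Bounds on the Consumption Rate}
\noindent\textbf{Assumption:} From now on $\sigma>0$, $\mE|Z_1|<\infty$ and $2\mu\le\xi<\infty$. Constants $K$ do not depend on $\xi$.

\medskip
Put $q=-Au_\infty$ and $q^*=q(r^*)$. The function $q$ is continuous. For $r\ge r^*$ it is increasing and equals
\[
q(r)=r-\int\big(u_\infty(r+z)-1\big)\,\nu({\rm d}z),
\]
the cost per unit of time of delaying one unit of consumption.

We shall use twice that the Gaussian part dominates on small scales. Let $f$ be bounded, with a bounded Lipschitz derivative, and put $f_{\delta,y}(r)=\delta^2f((y-r)/\delta)$. The integrand in $Af_{\delta,y}$ is bounded by $K\min(z^2,\delta|z|)$ for $|z|\le1$, and by $K\delta^2$ otherwise. Hence
\begin{equation}\label{scale}
Af_{\delta,y}(r)\to0\quad\mbox{as }\delta\downarrow0,\mbox{ uniformly in }y\mbox{ and locally uniformly in }r .
\end{equation}

\begin{Lem}\label{quad}
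One has $q^*>0$ and, as $r\uparrow r^*$,
\[
u_\infty(r)=1+\frac{q^*}{\sigma^2}(r^*-r)^2+o\big((r^*-r)^2\big).
\]
\end{Lem}
\begin{proof}
We know that $u_\infty'(r^*)=0$, and that $\sigma^2u_\infty''/2=q$ below $r^*$. This gives the expansion. It remains to bound $-u_\infty'(r)$ from below by a positive multiple of $r^*-r$.

Choose a smooth $f$ as above with $f\le0$ on $(-\infty,0]$ and $f(s)=s+s^2$ on $[0,1]$. By \eqref{scale} we can fix $\delta$ such that $Lf_{\delta,r^*}\ge0$ on $I=(r^*-\delta,r^*)$. Let $\zeta$ be the exit time from $I$. For $r\in I$, It\^o's formula gives
\[
\delta(r^*-r)\le f_{\delta,r^*}(r)\le K\,\mE_r\big[D_\zeta\one_{[r_\zeta\le r^*-\delta]}\big].
\]
By \eqref{flow}, $u_\infty(r+h)\ge\mE_r[e^{-hB(\tau)}D_\tau]$ for all $r$ and $h$, with equality at $h=0$. Thus $-u_\infty'(r)=\mE_r[B(\tau)D_\tau]$. Since $B$ is increasing and $u_\infty$ is convex, the strong Markov property gives, for $r\in I$,
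\[
-u'_\infty(r)\ge|u_\infty'(r^*-\delta)|\;\mE_r\big[D_\zeta\one_{[r_\zeta\le r^*-\delta]}\big].
\]
The first factor is positive, because $u_\infty(r^*-\delta)>u_\infty(r^*)$.
\end{proof}

\begin{Lem}\label{apriori}
The function $w_\xi(r,x)=\xi\{u_\infty(r)-u_\xi(r,x)\}$ satisfies
\[
0\le w_\xi(r,x)\le K(\rho(r)+r^+)(1+x).
\]
\end{Lem}
\begin{proof}
We have $1-\inf_{t\le h}D_t\le\int_0^hr_t^+\md t$. Since $\mE|Z_1|<\infty$, the right side has mean at most $h(r^++K)$. So \eqref{low} and the strong Markov property give
\[
w_\xi(r,x)\le2\,\mE_r\big[D_\tau(r_\tau^++K)(x+\mu\tau)\big].
\]
This settles the case $r\ge r^*$. For $r<r^*$ put $\Gamma'=\Gamma+\sum_t(1+t)D_t\Delta Z_t\one_{[\Delta Z_t>1]}$, where $\Delta Z_t=Z_t-Z_{t-}$. The compensation formula and Lemma \ref{mom} give $\mE_r[\Gamma']\le K\rho(r)$. For every $\theta\le\tau$ we have $r_\theta\le r^*+1+\Delta Z_\theta\one_{[\Delta Z_\theta>1]}$, and therefore
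\begin{equation}\label{dom}
(1+\theta)D_\theta\big(\rho(r_\theta)+r_\theta^+\big)\le K\Gamma' .
\end{equation}
Taking $\theta=\tau$ completes the proof.
\end{proof}

Spending the wealth $x$ takes a time of about $x/\xi$, in which the rate moves by about $\sigma\sqrt{x/\xi}$. This suggests the rescaling
\[
g_\xi(z,x)=\frac\xi{q^*}\Big\{u_\xi\Big(r^*+\frac{\sigma z}{\sqrt\xi},\,x\Big)-1\Big\}.
\]
To describe its limit, let $\Phi$ be the standard normal distribution function, and let $k\approx0.6388$ be the positive root of
\begin{equation}\label{k}
k^3\,\Phi(k)=(1-k^2)\,\Phi'(k).
\end{equation}
The root is unique, because the left side increases, while the right side decreases on $[0,1]$ and is negative afterwards. Write $z^-=\max(-z,0)$. With a standard normal variable $N$, put
\[
F(z)=\mE\big[((z+N)^-)^2\big]=(1+z^2)\Phi(-z)-z\Phi'(z),
\]
and for $x>0$ let
\[
g(z,x)=\begin{cases}z^2-k^2x&\mbox{if }z\le-k\sqrt x,\\[2pt]
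x\big\{F(z/\sqrt x)/F(-k)-1\big\}&\mbox{if }z>-k\sqrt x.\end{cases}
\]
Note that $g>0$ for $z<-k\sqrt x$, and $-x<g<0$ for $z>-k\sqrt x$.

\begin{Lem}\label{layer}
As $\xi\to\infty$, one has $g_\xi(z,x)\to g(z,x)$ for all $z\in\R$ and $x>0$.
\end{Lem}
\begin{proof}
Fix $T>0$. For $x\in[0,T]$ put $G_\xi(z,x)=\int_0^xg_\xi(z,y)\md y$ and $G(z,x)=\int_0^xg(z,y)\md y$.

$\bullet$ \emph{The equations.} Subtract \eqref{hjb} at $(r,0)$ from \eqref{hjb} at $(r,x)$. By Proposition \ref{main}(iii) and Lemma \ref{reg}(b),
\begin{equation}\label{outer}
\frac{\sigma^2}2\partial_{rr}\big\{V_\xi(r,x)-V_\xi(r,0)\big\}+\xi\big(1-u_\xi(r,x)\big)^+=x\,q(r)+o(1),
\end{equation}
locally uniformly in $(r,x)$. After rescaling, this reads
\begin{equation}\label{inner}
\tfrac12\partial_{zz}G_\xi+g_\xi^-=x+o(1),\qquad\mbox{locally uniformly in }(z,x).
\end{equation}
Equation \eqref{k} is equivalent to $F'(-k)=-2kF(-k)$. So $g$ is continuously differentiable in $z$, with bounded second derivative off the curve $z=-k\sqrt x$. As $xF(z/\sqrt x)$ solves the heat equation, we have $\frac12\partial_{zz}g+\partial_x(g^-)=1$ off that curve. Integrating in $x$, we find that $\partial_{zz}G$ is continuous and
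\begin{equation}\label{limit}
\tfrac12\partial_{zz}G+g^-=x .
\end{equation}

$\bullet$ \emph{Compactness.} Lemmas \ref{quad} and \ref{apriori} give, locally uniformly in $z$,
\[
(z^-)^2-K-o(1)\le g_\xi(z,x)\le(z^-)^2+o(1),
\]
where $K$ depends on $T$ but not on $z$. Together with \eqref{inner}, this bounds $G_\xi$, $\partial_xG_\xi$ and $\partial_{zz}G_\xi$ locally. So every sequence $\xi\to\infty$ has a subsequence along which $G_\xi$ converges locally uniformly to some $\tilde G$, and $|\tilde G-x(z^-)^2|\le Kx$.

Take $m>0$ with $m^2>\max(K,k^2T)$. On compact subsets of $\{z\le-m\}$ we eventually have $g_\xi>0$. By \eqref{inner}, $\tilde G-xz^2$ is affine in $z$ on $(-\infty,-m]$. Being bounded, it is constant in $z$ there. Thus $\tilde G-G$ is bounded, vanishes at $x=0$, and does not depend on $z$ for $z\le-m$.

$\bullet$ \emph{Comparison.} Choose a non-negative $\chi\in C^2([-m-1,\infty))$ with $\chi(\infty)=\infty$ and $\chi''\le1$, such that $\chi'<0$ and $\chi''<0$ on $[-m-1,0]$. Suppose that $\tilde G>G$ somewhere. For small $\delta>0$, the function
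\[
\tilde G(z,x)-G(z,x)-\delta(\chi(z)+x)
\]
has a positive maximum on $[-m-1,\infty)\times[0,T]$. Its maximisers form a compact set on which $x>0$ and $z\ge-m$.

Replace $\tilde G$ by $G_\xi$ and maximise over a large compact rectangle. Along a subsequence the maximisers converge to one of the former ones, say $(z_0,x_0)$. For large $\xi$ we have at the new maximisers
\[
g_\xi\ge g+\delta,\qquad\partial_{zz}(G_\xi-G)\le\delta\chi''.
\]
By \eqref{inner} and \eqref{limit}, it follows that
\[
0\le g^--g_\xi^-\le\tfrac\delta2\chi''(z_0)+o(1).
\]
This is impossible if $z_0\le0$. If $z_0>0$, then both $g$ and $g_\xi$ are non-positive at these points, since $u_\xi\le1$ above $r^*$. So $g^--g_\xi^-\ge\delta$, which is again impossible. Hence $\tilde G\le G$. The same argument applied to $G-\tilde G$ gives equality.

Thus $G_\xi\to G$. The functions $G_\xi$ are concave in $x$ and the limit is differentiable in $x$, so the derivatives converge for $0<x<T$.
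\end{proof}

\begin{Satz}\label{asym}
Assume $\mE[e^{-Z_1/a}]<1$, $\sigma>0$ and $\mE|Z_1|<\infty$. As $\xi\to\infty$,
\begin{equation}\label{law}
\beta_\xi(x)=r^*-k\sigma\sqrt{x/\xi}+o(\xi^{-1/2}),
\end{equation}
locally uniformly in $x\ge0$, with $k$ given by \eqref{k}. Moreover, for all $r\in\R$ and $x\ge0$,
\begin{equation}\label{loss}
\xi\big\{V_\infty(r,x)-V_\xi(r,x)\big\}\longrightarrow\int_0^x\kappa(r,y)\md y+\mu R[\kappa(\cdot,0)](r)\in(0,\infty),
\end{equation}
where
\[
\kappa(r,x)=\begin{cases}
\mE_r\Big[D_\tau(x+\mu\tau)\,q(r_\tau)\big(k^2\one_{[r_\tau=r^*]}+\one_{[r_\tau>r^*]}\big)\Big]&\mbox{if }r<r^*,\\[4pt]
x\,q^*\big(1-\frac1{2F(-k)}\big)&\mbox{if }r=r^*,\\[4pt]
x\,q(r)&\mbox{if }r>r^*.
\end{cases}
\]
\end{Satz}
\begin{proof}
For $x>0$, the function $g_\xi(\cdot,x)$ changes sign at $z_\xi(x)=\sqrt\xi\,(\beta_\xi(x)-r^*)/\sigma$. By Lemma \ref{layer}, $z_\xi(x)\to-k\sqrt x$. Since $z_\xi(x)\le z_\xi(0)\le0$, also $z_\xi(0)\to0$. Monotone functions with a continuous limit converge locally uniformly, so \eqref{law} holds.

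We claim that $w_\xi\to\kappa$ pointwise. For $r\ge r^*$ and $x=0$ both sides vanish. For $r=r^*$ and $x>0$, use Lemma \ref{layer} at $z=0$. On $(r^*,\infty)$ the difference $V_\xi(\cdot,x)-V_\xi(\cdot,0)$ tends to the constant $x$. So \eqref{outer} gives $w_\xi(\cdot,x)\to xq$ there in the sense of distributions. These functions are monotone in $r$ and the limit is continuous, so the convergence is pointwise.

Now let $r<r^*$, and let $\xi\uparrow\infty$ along a sequence with $\beta_\xi(x)>r$. Put
\[
Y_t=\beta_\xi(x+\mu t)-r_t,\qquad\theta=\theta_\xi=\inf\{t:Y_t\le0\}\le\tau .
\]

$\bullet$ \emph{A representation.} For $x'\le x$ and $t<\theta$ we have $u_\xi(r_t,x'+\mu t)>1$. Lemma \ref{ver} with $c=0$ gives $V_\xi(r,x')=\mE_r[D_\theta V_\xi(r_\theta,x'+\mu\theta)]$. If $x>0$, the left derivative at $x'=x$ yields $u_\xi(r,x)=\mE_r[D_\theta u_\xi(r_\theta,x+\mu\theta)]$. For $x=0$ the same formula follows by applying it at time $\theta\wedge h$ and letting $h\downarrow0$. Also $u_\infty(r)=\mE_r[D_\theta u_\infty(r_\theta)]$, since $\theta\le\tau$. Hence
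\begin{equation}\label{wrep}
w_\xi(r,x)=\mE_r\big[D_\theta\,w_\xi(r_\theta,x+\mu\theta)\big].
\end{equation}
By Lemma \ref{apriori} and \eqref{dom}, the integrand is at most $K(1+x)\Gamma'$. So it suffices to find its limit in probability.

$\bullet$ \emph{Small jumps rarely cross the curve.} Fix $T>0$. Choose $f$ as in \eqref{scale}, non-decreasing, with $f(s)=-\frac12((1-s)^+)^2$ for $s\ge0$. Apply the It\^o formula for functions with an absolutely continuous derivative \cite[Section IV.7]{P} to $\delta^2f(Y_t/\delta)$ on $[0,\theta\wedge T]$. The motion of the curve gives a non-positive contribution. The remaining drift is non-positive when $Y_t\ge\delta$, because $f$ is maximal there. By \eqref{scale} it is at most $-\sigma^2/4$ when $0<Y_t<\delta$, for all small $\delta$, uniformly in $\xi$. Since $f$ is bounded,
\[
\mE_r\int_0^{\theta\wedge T}\one_{[Y_t<\delta]}\md t\le K\delta^2 .
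\]
A jump of size $z$ can cross the curve only if $Y_{t-}\le z$. For small $\eta$, the compensation formula therefore gives
\begin{equation}\label{small}
\mP_r\big[\theta\le T,\ 0<\Delta Z_\theta\le\eta\big]\le K\int_{(0,\eta]}z^2\,\nu({\rm d}z).
\end{equation}

$\bullet$ \emph{The limit.} The times $\theta_\xi$ increase. By quasi-left-continuity of $\{r_t\}$ and Proposition \ref{main}(iii), their limit is $\tau$, and $r_{\theta_\xi}\to r_\tau$ a.s.\ on $\{\tau<\infty\}$. There are three cases.

On $\{\tau=\infty\}$, the integrand in \eqref{wrep} is at most $K(1+x)(1+\theta)D_\theta\rho(r_\theta)$, which tends to $0$.

On $\{\tau<\infty,\ r_\tau>r^*\}$ we have $\theta_\xi=\tau$ for large $\xi$. By the case $r>r^*$, the integrand tends to $D_\tau(x+\mu\tau)q(r_\tau)$.

On $\{\tau\le T,\ r_\tau=r^*\}$ we have $\Delta Z_\tau=0$ a.s. Indeed, the laws of $r_t$, $t>0$, have no atoms, so by the compensation formula no jump lands exactly on $r^*$. Hence $\Delta Z_{\theta_\xi}\to0$ on this event. Letting $\eta\downarrow0$ in \eqref{small}, we see that the part of the event where $\Delta Z_{\theta_\xi}>0$ has probability tending to zero. On the rest, $r_\theta=\beta_\xi(x+\mu\theta)$, and the integrand equals
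\[
D_\theta\,\xi\big\{u_\infty\big(\beta_\xi(x+\mu\theta)\big)-1\big\}.
\]
By \eqref{law} and Lemma \ref{quad}, this tends to $D_\tau\,q^*k^2(x+\mu\tau)$. As $T$ is arbitrary, the claim is proved.

Now \eqref{loss} follows from Proposition \ref{main}(i), \eqref{rep} and dominated convergence, using Lemma \ref{apriori} and $w_\xi(r,0)=0$ for $r\ge r^*$. The limit is positive, because $\kappa(\cdot,0)>0$ below $r^*$ and $\mP_r[r_t<r^*]>0$ for all $t>0$.
\end{proof}

\begin{Bem}
The formula for $\kappa$ separates two ways of reaching the barrier. A jump across $r^*$ comes without warning, and the last unit of wealth bears the full cost of its delay. A continuous approach can be anticipated by starting early, which reduces that cost by the factor $k^2\approx0.41$.
\end{Bem}

\begin{Bsp}
Let $Z_t=a\tilde bt+\sigma W_t$ with $\sigma>0$ and $\tilde b>\sigma^2/(2a^2)$. Then $q(r)=r$ for $r\ge r^*$, and up to a constant factor
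\[
\psi(r)=e^{-r/a}\int_0^\infty s^{b/a-1}\exp\Big\{s\Big(r-\tilde b+\frac{\sigma^2}{a^2}\Big)-\frac{\sigma^2s^2}{4a}\Big\}\md s .
\]
With the functions $\psi_1(r)=\mE_r[D_\tau]$ and $\psi_2(r)=\mE_r[\tau D_\tau]$ of \cite{E1}, we get
\[
\kappa(r,x)=k^2r^*\big(x\psi_1(r)+\mu\psi_2(r)\big),\qquad r<r^* .
\]
Take $a=1$, $\sigma=2$ and $\tilde b=4$, as in \cite{E1}. Then $\psi(r)=\int_0^\infty se^{(s-1)r-s^2}\md s$. Integration by parts turns $\psi'(r)=0$ into
\[
\sqrt\pi\,e^{r^2/4}\,\Phi(r/\sqrt2)=\frac{2-r}{r^2-2r+2},
\]
so $r^*\approx0.494$. Under a large bound $\xi$, a household with wealth $x$ should start spending when the rate reaches about $0.494-1.278\sqrt{x/\xi}$.

The arXiv version of \cite{E1} reports the barrier $2.4936$ for these parameters. The difference comes from the change of measure used there. Under the new measure the long-term mean of the rate is $\tilde b-\sigma^2/a^2$, rather than $\tilde b-\sigma^2/(2a^2)$, and this lowers the barrier by $\sigma^2/(2a^2)=2$.
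\end{Bsp}

\end{document}
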